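# Asymptotic Sufficiency and Minimal Storage in Generalized Linear Models with Streaming Datasets

Claude

*Autonomous unpublished manuscript*

**Summary.** Renewable methods replace a data stream by an estimate and an information matrix, and then discard the observations. This paper determines when a summary can replace the data in every bounded decision problem, that is, when its Le Cam deficiency tends to zero. We treat non-Gaussian canonical generalized linear models, including logistic and Poisson regression, with $p$ Gaussian covariates and $N$ observations. Up to subpolynomial factors, the necessary and sufficient storage is $Np$ bits for $p\ll N\ll p^{3/2}$, $p^2$ bits for $p^{3/2}\ll N\ll p^2$, and $p$ bits for $N\gg p^2$. With less storage, the deficiency of every statistic tends to one. Each budget is attained in a single pass with arbitrary batch sizes. Thus an estimate and an information matrix, with one extra scalar, become sufficient at $N=p^{3/2}$, and below this point nothing substantially smaller than the raw data is sufficient.

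*Keywords*: Approximate sufficient statistic; Growing dimension; Le Cam deficiency; Memory lower bound; Renewable estimation

## 1. Introduction

Suppose that data batches arrive one after another and that each is deleted once it has been processed. In the Gaussian linear model with known variance, nothing is lost. The sums

$$\sum_{i\le N}x_ix_i^T\quad\text{and}\quad\sum_{i\le N}x_iy_i \tag{1}$$

can be updated batch by batch, and they are sufficient. From them one can generate a synthetic dataset with the same distribution as the deleted one, whatever the parameter may be. Every analysis therefore remains available, including those that nobody had planned at the time of deletion.

Luo and Song (2020) asked how far this extends to generalized linear models (GLMs). Can the maximum likelihood estimator (MLE) be renewed, and can it serve as a sufficient statistic? They proposed to carry forward an estimate and an aggregated information matrix, and argued that this pair is approximately sufficient when the dimension $p$ is fixed. Storage matters most when $p$ is large, however, and their experiments reach $p=2500$ with $N=2\times10^5$. Fixed-dimensional theory does not say whether the data can safely be deleted in such a case.

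Let $D=\{(x_i,y_i)\}_{i\le N}$ be the accumulated data, with law $P_\beta$, and let a summary $S$ have law $P^S_\beta$. The loss from keeping only $S$ is measured by the deficiency of Le Cam (1964),

$$\delta(S)=\inf_{\mathcal K}\ \sup_{\beta\in\Theta}\ \mathrm{TV}(\mathcal KP_\beta^S,\,P_\beta)\in[0,1]. \tag{2}$$

Here $\mathcal K$ ranges over Markov kernels that turn a summary into a synthetic dataset, and TV is total variation distance. Equivalently, $\delta(S)$ is the largest increase in Bayes risk over all decision problems with loss in $[0,1]$. We call $S$ *asymptotically sufficient* if $\delta(S)\to0$.

Our main result is that the number of bits in a smallest asymptotically sufficient summary is, up to subpolynomial factors,

$$M^\star(N,p)=\begin{cases}Np,& p\ll N\ll p^{3/2},\\ p^2,& p^{3/2}\ll N\ll p^2,\\ p,& N\gg p^2.\end{cases} \tag{3}$$

The contributions are: (i) a one-pass summary of the size proposed by Luo and Song that is asymptotically sufficient whenever $N\gg p^{3/2}$; (ii) a proof that below this threshold every substantial compression has deficiency tending to one; (iii) a proof that quadratic storage remains necessary until $N$ reaches $p^2$; and (iv) as a consequence, renewable counterparts of all offline procedures, with the same asymptotic operating characteristics.

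The middle range of (3) requires a new argument. Early observations must be summarized around inaccurate estimates, and this leaves an error of order $p$ in the stored score. Approximating the likelihood would require an error of smaller order than $\sqrt N$. We show that the error is nevertheless harmless, because its direction is almost uniformly random within the approximate eigenspaces of the information matrix.

Section 2 reviews existing results. Section 3 constructs the summary, and Section 4 states the theorems. Section 5 covers implementation and examples, and Section 6 concludes. Proofs are in the appendix.

## 2. Existing Results

### 2.1. Approximate Sufficiency and Online Inference

For fixed $p$, asymptotic sufficiency of efficient estimators is classical (Le Cam and Yang, 2000). Hayashi and Tan (2018) showed, for smooth families of fixed dimension, that about $(p/2)\log_2N$ bits are necessary and sufficient to reconstruct the sampling distribution. Huggins et al. (2017) proposed polynomial approximate sufficient statistics for GLMs. Exact preservation of all decision problems, when the target is chosen after the reduction, is discussed by de Heide (2026).

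For streaming data, Schifano et al. (2016) and Luo and Song (2020) established inference for particular estimators. Ham et al. (2026) developed renewable Wald and score tests in sparse models. The closest result in growing dimension is the one-pass Bernstein–von Mises theorem of Lee et al. (2026). Its error is of order $p/\sqrt N$ up to logarithms, so it requires $N\gg p^2$, as does the offline Gaussian approximation of Katsevich (2023). By (3), in that range no information matrix needs to be stored in our setting.

### 2.2. Memory Lower Bounds

Munteanu et al. (2018) and Dexter et al. (2024) proved space lower bounds for approximating the logistic loss on worst-case inputs. Jenkinson Alvarez (2026) ruled out exact continuous summaries of fixed dimension. Sharan et al. (2019) and Pensia et al. (2026) proved memory–sample trade-offs for specified estimation and testing tasks.

These results do not give a lower bound on (2) in our model. A kernel may output a dataset whose likelihood differs greatly from that of the original, provided that its distribution is right.

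### 2.3. Ideas Used in This Paper

Replacing a covariate average by its expectation is the expected log-likelihood device of Ramirez and Paninski (2014). Our estimator of signal strength is a moment estimator in the spirit of Dicker (2014). The fact that a uniformly directed Gaussian shift of squared norm $o(\sqrt p)$ is undetectable is classical (Ingster and Suslina, 2003). The same $\sqrt p$ slack underlies sample amplification (Axelrod et al., 2020). The posterior expansion in our lower bound uses the interpolation form of Stein's method (Barbour, 1990).

## 3. Renewable Summary

Given $x_i$, let $y_i$ have density $\exp\{y\,x_i^T\beta-\psi(x_i^T\beta)\}$ with respect to a probability measure $G_0$. The score is $U(b)=\sum_ix_i\{y_i-\psi'(x_i^Tb)\}$. Put $\Psi(b)=\mathbb E\psi(x^Tb)$. For standard normal covariates,

$$\nabla\Psi(b)=\varphi(\|b\|)\,b/\|b\|,\qquad \varphi(R)=\mathbb E\{Z\psi'(RZ)\},\quad Z\sim\mathcal N(0,1).$$

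Divide the stream into epochs $E_0=\{1,\dots,p\}$ and $E_s=\{i\le N:2^{s-1}p<i\le2^sp\}$ for $s\ge1$. The epochs need not be related to the batches. Epoch $s$ has a centre $c_s$ computed from earlier observations. We take $c_0=0$ and

$$c_s=\arg\max_{\|b\|\le3}\Big\{\frac1{n}\sum_{i\le n}y_ix_i^Tb-\Psi(b)\Big\},\qquad n=2^{s-1}p. \tag{4}$$

Within each epoch we linearize only the random part of the score. For $i\in E_s$ let $J_i=\psi''(x_i^Tc_s)x_ix_i^T-\nabla^2\Psi(c_s)$, and accumulate

$$J=\sum_iJ_i,\qquad \xi=\sum_s\sum_{i\in E_s}\big[x_i\{y_i-\psi'(x_i^Tc_s)\}+\nabla\Psi(c_s)+J_ic_s\big]. \tag{5}$$

Thus $J$ is a centred aggregated information matrix, and the stored score is

$$\tilde U(b)=\xi-Jb-N\nabla\Psi(b).$$

The renewable estimator $\tilde\beta$ maximizes $\xi^Tb-b^TJb/2-N\Psi(b)$ over $\|b\|\le3$, and is set to zero if the maximizer is not unique. Finally, $\tilde R\in[1,2]$ is the value for which $\varphi(\tilde R)^2$ is closest to

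$$\frac{\|\sum_iy_ix_i\|^2-\sum_iy_i^2\|x_i\|^2}{N(N-1)}. \tag{6}$$

The *second-order summary* is $(\tilde\beta,J,\tilde R)$. The *first-order summary* is obtained by replacing every $J_i$ by zero.

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large Sample Properties

We let $p\to\infty$ under the following conditions.

(C1) The measure $G_0$ is fixed and is neither Gaussian nor a point mass, and $\psi(t)\le Ce^{C|t|}$ for all $t$.

(C2) The observations are independent, and $x_i\sim\mathcal N(0,I_p)$.

(C3) The parameter space is $\Theta=\{\beta:1\le\|\beta\|\le2\}$, and $N\le p^{C}$ for some fixed $C$.

Let $L=\log p$ if $G_0$ has bounded support, and $L=\exp\sqrt{\log p}$ otherwise. We write $a\lesssim b$ if $a\le L^Cb$ for some constant $C$. We write $a\ll b$ if $a\le b/L^{C}$ for a sufficiently large constant $C$. These constants depend only on (C1) and (C3). When $G_0$ has unbounded support, the summaries are computed with the cumulant function of $G_0$ conditioned on $[-L^C,L^C]$; see Section A.1.

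**Remark 1.** *Any known nonsingular covariance matrix reduces to (C2) by a linear change of variables. Condition (C3) then keeps the variance of the linear predictor away from zero and infinity. The Gaussian family must be excluded because of (1).*

**Theorem 4.1.** *Under conditions (C1)–(C3), the following summaries can be computed in one pass, for any batch sizes, and satisfy $\delta(S)\to0$.*

*(a) If $N\gg p^{3/2}$, the second-order summary, using $O(p^2\log p)$ bits.*

*(b) If $N\gg p^2$, the first-order summary, using $O(p\log p)$ bits.*

*(c) For any $N$, the rounded observations, using $O(Np\log p)$ bits.*

The proof is in Sections A.2–A.4. The converse allows the summary to be any function of the entire dataset, with no restriction on computation or on the number of passes.

**Theorem 4.2.** *Under conditions (C1)–(C3), let $S$ be any possibly randomized statistic with at most $2^M$ values. Then $\delta(S)\to1$ in each of the following cases.*

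*(a) $p\ll N\ll p^{3/2}$ and $M\ll Np$.*

*(b) $p\ll N\ll p^2$ and $M\ll p^2$.*

*(c) $p\ll N$ and $M\ll p$.*

*In each case there are a prior and a decision problem with zero–one loss, not depending on $S$, whose Bayes risk tends to zero given the data and to one given $S$.*

The proof is in Section A.5. The two theorems together give (3).

The threshold $p^{3/2}$ has a simple interpretation. Each observation skews the posterior along its own covariate vector by an amount of order $(p/N)^{3/2}$. Over $N$ observations this produces a signal of order $p^{3/2}/N$. Exploiting the signal requires knowing the individual covariate vectors.

**Remark 2.** *For bounded responses, the proofs also settle the sufficiency of the offline MLE stored to $O(\log p)$ bits per coordinate. It is asymptotically sufficient if $N\gg p^2$, and its deficiency tends to one if $p\ll N\ll p^2$. When the observed information and $\tilde R$ are added, the threshold becomes $p^{3/2}$. See the end of Section A.3.*

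### 4.2. Incremental Inference

Luo and Song (2020, Section 4.2) left open the construction of incremental score and likelihood ratio tests. Applying a procedure to the synthetic data in (2) gives an existence result for all procedures at once.

**Corollary 4.3.** *Under conditions (C1)–(C3), suppose that $N\gg p^{3/2}$. For every statistic $\mathcal T(D)$ there is a randomized function $\tilde{\mathcal T}$ of the second-order summary such that the laws of $\mathcal T$ and $\tilde{\mathcal T}$ differ by $o(1)$ in total variation, uniformly in $\beta\in\Theta$ and in $\mathcal T$.*

In particular, the score and likelihood ratio tests of any hypothesis have renewable counterparts with the same size and power up to $o(1)$. The hypothesis may be specified after the data have been deleted.

## 5. Implementation

### 5.1. Pseudo Code

**Algorithm 1.** Initialize $\xi$, $J$, $\sum y_ix_i$, $\sum y_i^2\|x_i\|^2$ and the centre at zero. For each arriving observation:

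1. If a new epoch begins, replace the centre using (4).
2. Add the contribution of the observation to the four sums.
3. Delete the observation.

At any time, return $(\tilde\beta,J,\tilde R)$.

The computation composes a bounded number of stages: sums, centres, sums and a final maximization. With probability tending to one, each stage is Lipschitz with a constant polynomial in $p$. For the maximizations this follows from strong concavity, proved in Sections A.1 and A.3. Hence $O(\log p)$ bits per stored number give the summary to within $N^{-2}$ in Euclidean norm.

### 5.2. Examples

**Example 1** (Logistic model). *Here $\psi(t)=\log\{(1+e^t)/2\}$, and (3) holds up to powers of $\log p$. Ignoring such factors, the large experiments of Luo and Song (2020), with $N=2\times10^5$ and $p=1000$ or $2500$, lie in the middle range of (3).*

**Example 2** (Poisson log-linear model). *Here $\psi(t)=e^t-1$, and (3) holds up to powers of $\exp\sqrt{\log p}$.*

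## 6. Concluding Remarks

Up to subpolynomial factors, only three storage budgets are ever optimal: those of the raw data, an information matrix and a single vector. A vector and a matrix are adequate as soon as any substantial compression is possible. Restricting the computation to one pass does not move the thresholds.

The results have three limitations. First, sufficiency is relative to the model, including the known covariate law, and the proof of Theorem 4.1 uses its rotation invariance. Second, we prove that the kernel in (2) exists but do not give an efficient sampler for it. Third, Theorem 4.1 concerns the recursion (5). Theorem 4.2 applies also to the original recursion of Luo and Song at polynomial precision, but we have not shown that their recursion attains the threshold.

## Appendix

### A.1. Preliminaries

Put $r=\sqrt{p/N}$ and $d=p-1$. Positive constants $c,C$ may change from line to line, and $\tilde O(a)$ denotes a quantity of norm $\lesssim a$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\Theta$.

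We use the standard Bernstein, Hanson–Wright, Chevet and Gaussian concentration inequalities (Vershynin, 2018), the Efron–Stein inequality, and the following facts.

(F1) For dominated experiments on Euclidean spaces, $\delta(S)$ is the supremum, over finitely supported priors, finite action spaces and losses in $[0,1]$, of the Bayes risk given $S$ minus that given $D$ (Le Cam, 1964; Torgersen, 1991, Chapter 6).

(F2) Let $h$ have smooth density $e^{-V}$. If $\nabla^2V\succeq I$, then $\mathrm{Var}f(h)\le\mathbb E\|\nabla f(h)\|^2$. For any $\alpha>0$ there is a coupling with $h_0\sim\mathcal N(0,I/\alpha)$ such that
$$\mathbb E\|h-h_0\|^2\le\alpha^{-2}\,\mathbb E\|\nabla V(h)-\alpha h\|^2.$$
The first statement is the Poincaré inequality. The second combines the Gaussian transport and logarithmic Sobolev inequalities (Bakry et al., 2014).

**Reduction to bounded responses.** W.h.p. all $|x_i^T\beta|\le C\sqrt{\log p}$. Given $x^T\beta=t$, Chernoff's bound gives
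$$P(|y|>Y)\le e^{-Y}\sum_\pm e^{\psi(t\pm1)-\psi(t)}.$$
By (C1) and convexity of $\psi$, there is $Y=L^C$ such that w.h.p. all $|y_i|\le Y$. Conditioning $G_0$ on $[-Y,Y]$ therefore changes every $P_\beta$, every bounded risk and every deficiency by $o(1)$. We work with the conditioned measure from now on.

Its cumulants satisfy $|\psi^{(j)}|\lesssim1$ for $1\le j\le5$, and they converge locally uniformly to the original ones. Hence $\psi''\ge c$ on each fixed compact set, and $|\psi'''|\ge c$ on some fixed interval. In particular, $\nabla^2\Psi\succeq cI$ on $\{\|b\|\le3\}$ and $\varphi'\ge c$ on $[0,3]$.

For a set $E$ of indices, define
$$J_E(b)=\sum_{i\in E}\{\psi''(x_i^Tb)x_ix_i^T-\nabla^2\Psi(b)\}.$$
We write $J_{\rm all}$ when $E=\{1,\dots,N\}$.

**Lemma 1.** *Let $\max(p,|E|)\le m\le2N$. Each of the following holds outside an event of probability $e^{-cp}$.*

*(i) Let $\phi(x,h)$ be a fixed function with $|\phi|\le H$ that is $p^CH(1+\|x\|)$-Lipschitz in $h$. Then*
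$$\sup_{\|h\|\le p}\Big\|\sum_{i\in E}\big\{\phi(x_i,h)x_ix_i^T-\mathbb E\,\phi(x,h)xx^T\big\}\Big\|\lesssim H\sqrt{mp}.$$

*(ii) $\|J_E(\beta)\|\lesssim\sqrt{mp}$. Also, for $\rho=L^C\sqrt{p/m}$,*
$$\sup_{\|b-\beta\|\le\rho}\|J_E(b)-J_E(\beta)\|\lesssim p.$$

*Proof.* For fixed $h$ and a unit vector $v$, the variable $\phi(x,h)(v^Tx)^2$ has subexponential norm at most $CH$. Apply Bernstein's inequality on a $p^{-C'}$-net of the pairs $(h,v)$, which has $e^{O(p\log p)}$ points. The bound extends off the net on the event $\max_i\|x_i\|\le2\sqrt p$. This proves (i) and the first claim in (ii).

For the second claim, clip $x_i^T(b-\beta)$ at $\pm L\rho$ inside $\psi''$. By (i), the clipped difference is $\tilde O(\rho\sqrt{mp})=\tilde O(p)$. Clipping changes the expectation by $\tilde O(me^{-cL^2})$.

A union bound shows that every set of at most $p$ rows of the design has squared operator norm at most $Cp\log p$. Consequently fewer than $p$ indices are clipped, for any $b$; otherwise $pL^2\rho^2\le Cp\rho^2\log p$. The clipped indices therefore contribute $\tilde O(p)$. ∎

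### A.2. Grouping of Eigenvalues

Let $\omega>0$, $K=\lfloor d^{1/4}\rfloor$ and $\eta=2\omega/K$. Divide $[-\omega,\omega]$ into $K$ intervals of length $\eta$ with midpoints $t_j$, and put $\mathsf z_j=t_j+\mathrm i\eta$. For a symmetric operator $B$ on a $d$-dimensional space, call a vector $w$ *$\sigma$-spread for $B$* if

$$\|(B-\mathsf z_j)^{-1}w\|\le\sigma\|(B-\mathsf z_j)^{-1}\|_F,\qquad j=1,\dots,K.$$

The constants $\sigma$ add when vectors are added. If $\|B-B'\|\le\eta$, the resolvent identity gives $\|(B-\mathsf z_j)^{-1}x\|\le2\|(B'-\mathsf z_j)^{-1}x\|$ for all $x$, and the same with $B$ and $B'$ exchanged. Therefore

$$\|B-B'\|\le\eta\ \text{ and }\ w\text{ is }\sigma\text{-spread for }B'\quad\Longrightarrow\quad w\text{ is }4\sigma\text{-spread for }B. \tag{a.1}$$

**Lemma 2.** *Let $\|B\|\le\omega$. There is a randomized, orthogonally equivariant rule that assigns to $B$ mutually orthogonal projections $P_1,\dots,P_K$, of ranks $n_j$ and with sum $I$, such that*
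$$\Big\|B-\sum_jt_jP_j\Big\|_F^2\le Cd\eta^2\log d,\qquad \mathbb E\sum_j\frac{\|P_jw\|^4}{n_j}\le C\sigma^4d\log d$$
*for every $w$ that is $\sigma$-spread for $B$.*

*Proof.* Let $\Pi_l$ be the spectral projection of $B$ for interval $l$, with rank $d_l$, and let $l^*$ be the first index maximizing $d_l$. Write $\langle n\rangle=1+|n|$ and $\Phi_j^{(k)}=\sum_ld_l\langle j-l\rangle^{-k}$. The spread condition gives

$$\|\Pi_lw\|^2\le C\sigma^2\Phi_l^{(2)}. \tag{a.2}$$

Split the range of each $\Pi_l$ uniformly at random into orthogonal subspaces of dimensions $n_{lj}$, $j=1,\dots,K$, where
$$n_{lj}=\lfloor d_l\langle j-l\rangle^{-3}\rfloor+K\,1\{l=l^*\},\qquad j\ne l,$$
and $n_{ll}$ is the remaining dimension. Since $\sum_{n\ne0}\langle n\rangle^{-3}<0.41$ and $d_{l^*}\ge K^3$, we have $n_{ll}\ge d_l/2$ for large $d$. Let $P_j$ project onto the sum of the subspaces with second index $j$.

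The floors lose fewer than $K$ dimensions for each $j$. For $j\ne l^*$, the contribution from $l^*$ restores them. For $j=l^*$ we have $\Phi^{(3)}_j\le Cd_j$. Thus in all cases
$$n_j\ge\max\{K,\ c\Phi_j^{(3)}\}.$$

The first claim follows from $\|B-\sum_lt_l\Pi_l\|\le\eta$ and
$$\sum_{l,j}n_{lj}(j-l)^2\le Cd\log K+K^4.$$

For the second claim, the projection of $\Pi_lw$ onto a random subspace of dimension $n_{lj}$ has a squared length whose $L^2$ norm is at most $\sqrt3\,\|\Pi_lw\|^2n_{lj}/d_l$. By (a.2), Minkowski's inequality and $\Phi^{(2)}_{l^*}\le Cd_{l^*}$,
$$(\mathbb E\|P_jw\|^4)^{1/2}\le C\sigma^2\Big\{\sum_l\Phi_l^{(2)}\langle j-l\rangle^{-3}+K\Big\}\le C\sigma^2(\Phi_j^{(2)}+K).$$
By Cauchy–Schwarz, $(\Phi_j^{(2)})^2\le\Phi_j^{(1)}\Phi_j^{(3)}$. The required expectation is therefore at most $C\sigma^4\sum_j(\Phi_j^{(1)}+K)\le C\sigma^4d\log d$. ∎

### A.3. Accuracy of the Summary

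In Sections A.3 and A.4, put $\gamma=p^{3/4}/\sqrt N$ for Theorem 4.1(a) and $\gamma=p/\sqrt N$ for Theorem 4.1(b). In both cases

$$\gamma\ll1,\qquad \sqrt p+pr\le2\gamma\sqrt N. \tag{a.3}$$

To remove the effect of rounding, add isotropic Gaussian noise of standard deviation $1/N$ to the stored summary, using the Frobenius inner product for $J$. This can only increase the deficiency. By Section 5.1, the result is within $o(1)$ in total variation of the exact summary with the same noise added. We henceforth write $S=(\tilde\beta,J,\tilde R)$ for the latter. Its conditional law given $D$ is equivariant under the maps $x_i\mapsto Ox_i$, with $O$ orthogonal.

Put $u=\tilde\beta/\|\tilde\beta\|$ and $\theta=N\nabla\Psi(\tilde\beta)$, which is a positive multiple of $u$. Let $J_\perp$ be the compression of $J$ to $u^\perp$. For $w\perp u$ define

$$F_w(b)=(\theta+w)^Tb-\tfrac12(b-\tilde\beta)^TJ(b-\tilde\beta)-N\Psi(b).$$

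**Lemma 3.** *There is a constant $C_1$ such that, with $\rho=L^{C_1}r$ and $\omega=L^{C_1}\sqrt{Np}$, the following hold w.h.p.*

*(i) $\|\tilde\beta-\beta\|\le\rho/2$ and $|\tilde R-\|\beta\||\le L^{C_1}N^{-1/2}$.*

*(ii) $\|J\|\le\omega$ and $|\|\tilde\beta\|-\tilde R|\lesssim N^{-1/2}+r^2$.*

*(iii) There is $w\perp u$, with $\|w\|\lesssim p$, that is $\tilde O(\sqrt p)$-spread for $J_\perp$ and satisfies*
$$\sup_{\|b-\tilde\beta\|\le3\rho}\|U(b)-\nabla F_w(b)\|\lesssim\gamma\sqrt N.$$

*Proof.* We first treat the second-order summary. Put $m_s=2^sp$. Since $\mathbb E(yx)=\nabla\Psi(\beta)$, sub-Gaussian concentration and strong convexity of $\Psi$ give $\|c_s-\beta\|\lesssim\sqrt{p/m_s}$. There are $O(\log p)$ epochs, so Lemma 1 gives

$$\|J\|\lesssim\sqrt{Np},\qquad\sup_{\|b-\beta\|\le L^Cr}\|J_{\rm all}(b)-J\|\lesssim p. \tag{a.4}$$

*The score error.* For $i\in E_s$ put
$$\varrho_i=\psi'(x_i^T\beta)-\psi'(x_i^Tc_s)-\psi''(x_i^Tc_s)\,x_i^T(\beta-c_s).$$
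Then (5) gives
$$w^0:=U(\beta)-\tilde U(\beta)=-\sum_s\sum_{i\in E_s}\{x_i\varrho_i-\mathbb E(x_i\varrho_i\mid c_s)\}.$$
The centre $c_s$ is independent of epoch $s$. Hence $\max_{E_s}|\varrho_i|\lesssim p/m_s$ and $\sum_{E_s}\varrho_i^2\lesssim p^2/m_s\le p$.

Let $\mathcal V_s$ be a plane containing $\beta$ and $c_s$, and let $z_i$ be the projection of $x_i$ onto $\mathcal V_s^\perp$. The conditional mean above lies in $\mathcal V_s$. The $\mathcal V_s$-component of the inner sum is centred and has variance $\tilde O(p)$. Thus

$$w^0=-\sum_sw_s+\tilde O(\sqrt p),\qquad w_s=\sum_{i\in E_s}\varrho_iz_i\in\beta^\perp. \tag{a.5}$$

Given $c_s$ and the $\varrho_i$, the vector $w_s$ is Gaussian, so $\|w_s\|\lesssim p$. Since $\nabla(U-\tilde U)=J-J_{\rm all}$, (a.4) gives

$$U(b)-\tilde U(b)=w^0+\tilde O(pr),\qquad\|b-\beta\|\le L^Cr. \tag{a.6}$$

*Parts (i) and (ii).* By (a.4), the function defining $\tilde\beta$ is $cN$-strongly concave. Also $\|\tilde U(\beta)\|\lesssim\sqrt{Np}$. Hence $\|\tilde\beta-\beta\|\lesssim r$, and the maximizer is interior. Before the noise is added, $\nabla F_0=\tilde U$ exactly. The noise changes $\nabla F_0$ by $\tilde O(\sqrt p)$ and preserves (a.4).

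The U-statistic (6) has mean $\varphi(\|\beta\|)^2$ and variance $\tilde O(1/N+p/N^2)$. This proves (i).

Let $\bar\beta=\beta/\|\beta\|$. Then
$$\bar\beta^T\nabla F_0(\beta)=N\varphi(\|\tilde\beta\|)\,u^T\bar\beta-N\varphi(\|\beta\|)-\bar\beta^TJ(\beta-\tilde\beta).$$
The left side is $\bar\beta^TU(\beta)+\tilde O(p)=\tilde O(\sqrt N+p)$. The last term is $\tilde O(p)$, and $1-u^T\bar\beta\lesssim r^2$. Since $\varphi'\ge c$, this proves (ii).

*Part (iii).* Let $J^0$ be the compression of $J_{\rm all}(\beta)$ to $\beta^\perp$. Fix $s$. Condition on all other epochs and on the projections onto $\mathcal V_s$ of the $x_i$, $i\in E_s$. The $z_i$ are then independent standard normal vectors in $\mathcal V_s^\perp$. Let $z_0$ be a further such vector.

The vector $w_s$ is the average of the two vectors $\zeta=w_s\pm\sqrt p\,z_0$. Each is isotropic normal on $\mathcal V_s^\perp$ with variance $\sigma^2=p+\sum\varrho_i^2$, where $p\le\sigma^2\lesssim p$.

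Fix either sign. Form $J'$ from $J^0$ by replacing $z_i$ with $z_i-\varrho_i\zeta/\sigma^2$ for $i\in E_s$. These residuals are independent of $\zeta$, and hence so is $J'$. By Gaussian concentration, $\zeta$ is $L\sigma$-spread for $J'$ except with probability $Ke^{-cL^2}$.

Let $\psi''_i=\psi''(x_i^T\beta)$, and let $q$ be the projection of $\sum_{E_s}\psi_i''\varrho_ix_i$ onto $\beta^\perp$. Then
$$J^0-J'=\sigma^{-2}(q\zeta^T+\zeta q^T)-\sigma^{-4}\Big(\sum_{E_s}\psi_i''\varrho_i^2\Big)\zeta\zeta^T.$$
Here $\|\zeta\|\lesssim p$ and $\|q\|\lesssim\sqrt{m_s}\,(\sum\varrho_i^2)^{1/2}\lesssim p$. Therefore $\|J^0-J'\|\lesssim p$. This is below $\eta$, because $\eta\ge\sqrt Np^{1/4}$ and $N\gg p^{3/2}$. By (a.1), $\sum_sw_s$ is $\tilde O(\sqrt p)$-spread for $J^0$.

Let $O$ be the planar rotation taking $\bar\beta$ to $u$, so that $\|O-I\|\lesssim r$. By (a.4), $\|OJ^0O^T-J_\perp\|\lesssim p$. Hence $w=-O\sum_sw_s$ is $\tilde O(\sqrt p)$-spread for $J_\perp$. By (a.5), $\|w-w^0\|\lesssim\sqrt p+pr$. Now (a.6) and (a.3) prove (iii).

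*The first-order summary.* Here $U(b)-\tilde U(b)$ is a sum over $s$ of integrals of $-J_{E_s}$ along the segment from $c_s$ to $b$. For $\|b-\beta\|\lesssim r$, Lemma 1 bounds each integral by $\tilde O(\sqrt{m_sp}\,\sqrt{p/m_s})=\tilde O(p)$. Parts (i) and (ii) follow as before, and (iii) holds with $w=0$. ∎

For Remark 2, Lemma 1 and concavity give $\|\hat\beta-\beta\|\lesssim r$ for the MLE $\hat\beta$. Take $\tilde\beta=\hat\beta$. With $J=J_{\rm all}(\hat\beta)$, Lemma 1 gives $\|U-\nabla F_0\|\lesssim pr$ near $\hat\beta$. With $J=0$ the bound is $\tilde O(p)$, and for $N\gg p^2$ one may take $\tilde R=\|\hat\beta\|$. In both cases Lemma 3 holds with $w=0$. Section A.4 uses only that lemma and equivariance.

### A.4. Proof of Sufficiency

For Theorem 4.1(c), round the data to a grid of mesh $p^{-C}$ in $[-p,p]$. Within each grid cell, $\log(dP_\beta/dP_0)$ varies by $o(1)$. Resampling from $P_0$ conditioned on the cell gives the required kernel.

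We turn to parts (a) and (b). Fix any rotation-invariant prior on $\Theta$, and let $\nu$ be its law of $\|\beta\|$. All bounds below are uniform in $\nu$. Write $\pi_D$ for the posterior.

On the half-space $u^Tb>0$, use the coordinates $R=\|b\|$ and $v=b-(u^Tb)u$. Define
$$\mathcal W=\{u^Tb>0,\ |R-\tilde R|\le L^{C_1}N^{-1/2},\ \|v\|\le\rho\},\qquad A=\frac{\|\theta\|}{\|\tilde\beta\|}I+J_\perp.$$
W.h.p. $1/2\le\tilde R\le5/2$ and Lemma 3(ii) holds. We work on this event, on which the eigenvalues of $A$ lie between $cN$ and $\tilde O(N)$.

**Lemma 4.** *There is a probability measure $\nu_S$, depending on $S$ in a rotation-invariant way, with the following property. Let $w\perp u$ and $\|w\|\lesssim p$. Suppose that a log-likelihood $\ell$ satisfies $\|\nabla\ell-\nabla F_w\|\lesssim\gamma\sqrt N$ on $\{\|b-\tilde\beta\|\le2\rho\}$, and that $\mathcal W$ has positive prior mass. Then the posterior conditioned on $\mathcal W$ is within $\tilde O(\gamma)$ in total variation of $\nu_S\otimes\mathcal N(A^{-1}w,A^{-1})$.*

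*Proof.* Put $R_1=\|\tilde\beta\|$ and $\tau=(R^2-\|v\|^2)^{1/2}-R_1$. On $\mathcal W$ we have $|\tau|\lesssim N^{-1/2}+r^2$. Up to an additive constant,
$$F_w=-N\Psi(Ru)+w^Tv-\tfrac12v^TAv+G(R,v),$$
where
$$G=\|\theta\|\Big(\tau+\frac{\|v\|^2}{2R_1}\Big)-\tau\,u^TJv-\tfrac12\tau^2u^TJu.$$
Since $\nabla_v\tau=-v/(R_1+\tau)$ and $|\partial_R\tau|\le C$, differentiation and (a.3) give

$$\|\nabla_vG\|\lesssim\sqrt{Np}\,(|\tau|+r^2)\lesssim\gamma\sqrt N,\qquad\|\partial_R\nabla_vG\|\lesssim\sqrt{Np}. \tag{a.7}$$

In these coordinates the prior is proportional to $R^{2-p}(R^2-\|v\|^2)^{-1/2}\nu(dR)\,dv$. The function
$$G_1=\ell-F_w-\tfrac12\log(R^2-\|v\|^2)$$
is $\tilde O(\gamma\sqrt N)$-Lipschitz in $(R,v)$. Extend $G$ and $G_1$ to all $v$ by projecting $v$ onto the ball of radius $\rho$.

Let $\bar G(R)$ be the mean of $G(R,v)$ under $v\sim\mathcal N(0,A^{-1})$. On the radial interval of $\mathcal W$ define
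$$\nu_S(dR)\propto R^{2-p}\exp\{\bar G(R)-N\Psi(Ru)\}\,\nu(dR).$$

Put $e=A^{-1}w$, so that $\|e\|\lesssim r^2$, and put $\mathcal E=G-\bar G+G_1$. With respect to $\nu_S\otimes\mathcal N(e,A^{-1})$, the conditioned posterior has density proportional to $\exp(\mathcal E)1\{\|v\|\le\rho\}$.

Consider the mean of $\mathcal E(R,\cdot)$ under $\mathcal N(e,A^{-1})$ as $R$ ranges over its interval, which has length $\tilde O(N^{-1/2})$. The contribution of $G_1$ varies by $\tilde O(\gamma)$. By the mixed derivative bound in (a.7), the contribution of $G-\bar G$ varies by
$$\tilde O(\sqrt{Np}\cdot N^{-1/2}\cdot r^2)=\tilde O(\gamma).$$
For each $R$, Gaussian concentration shows that $\mathcal E(R,\cdot)$ is sub-Gaussian with scale $\tilde O(\gamma)$. Also $\|v\|>\rho$ has probability at most $e^{-cp}$. Thus, after multiplication by a constant, the density is within $\tilde O(\gamma)$ of one in $L^1$. ∎

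Below, laws in the coordinates $(R,v)$ are regarded as laws on $\mathbb R^p$ by sending the exponentially small mass on $\|v\|>\rho$ to the origin. On exceptional events, all objects are given arbitrary equivariant values.

The constraints on $w$ in Lemma 3(iii) involve only $(D,S)$, and they define a closed convex set. Choose its point of least norm, or $w=0$ if the set is empty. Then $w$ is an equivariant statistic. Since $\mathbb E\pi_D(\mathcal W^c)=P(\beta\notin\mathcal W)\to0$, Lemma 4 gives

$$\mathbb E\,\mathrm{TV}\{\pi_D,\ \nu_S\otimes\mathcal N(e,A^{-1})\}\to0,\qquad e=A^{-1}w. \tag{a.8}$$

**Step 1: averaging out the shift.** Apply Lemma 2 to $J_\perp$. Put $\alpha_j=\|\theta\|/\|\tilde\beta\|+t_j$ and $A^\flat=\sum_j\alpha_jP_j$. Then
$$\|A-A^\flat\|_F\lesssim\sqrt p\,\eta\lesssim\gamma N.$$
By Pinsker's inequality, the covariance in (a.8) may be replaced by $(A^\flat)^{-1}$. Since $A$ commutes with $J_\perp$, the vector $e$ is $\tilde O(\sqrt p/N)$-spread. Lemma 2 therefore gives, w.h.p.,

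$$\sum_j\alpha_j^2\|P_je\|^4/n_j\lesssim p^3/N^2\le\gamma^4. \tag{a.9}$$

Let $S^\flat=(u,\nu_S,(\alpha_j,P_j)_j)$, which is a randomized function of $S$. Let $\pi^\flat$ be the posterior given $S^\flat$. The joint law of $(S^\flat,\beta)$ is rotation invariant, so Haar averaging gives an equivariant version of $\pi^\flat$. This version is invariant under the group $\mathcal H$ of orthogonal maps that fix $u$ and preserve the range of each $P_j$. Hence $\pi^\flat$ is the conditional expectation, given $S^\flat$, of the $\mathcal H$-average of $\pi_D$.

Let $O$ be uniform on $\mathcal H$. The chi-square divergence of the mixture $\mathbb E_O\,\mathcal N(Oe,(A^\flat)^{-1})$ from $\mathcal N(0,(A^\flat)^{-1})$ is
$$\mathbb E_O\exp(e^TA^\flat Oe)-1\le\exp\Big\{\sum_j\frac{\alpha_j^2\|P_je\|^4}{2n_j}\Big\}-1.$$
The inequality holds because a coordinate of a uniform unit vector in $\mathbb R^n$ is sub-Gaussian with variance proxy $1/n$. By (a.8), (a.9) and convexity,

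$$\mathbb E\,\mathrm{TV}\{\pi^\flat,\ \nu_S\otimes\mathcal N(0,A^{-1})\}\to0. \tag{a.10}$$

**Step 2: a dataset with this posterior.** Let $Q=Q(D,S)$ be the planar rotation taking $\theta+w$ to a positive multiple of $\theta$. Since $w\perp\theta$,
$$\|Q-I\|\lesssim r^2,\qquad\|Q(\theta+w)-\theta\|\lesssim p^2/N\le\sqrt p.$$
The rotated dataset $QD$ has score $b\mapsto QU(Q^Tb)$. For $\|b-\tilde\beta\|\le2\rho$, Lemma 3(iii) shows that this equals
$$Q(\theta+w)-QJ(Q^Tb-\tilde\beta)-N\nabla\Psi(b)+\tilde O(\gamma\sqrt N)=\nabla F_0(b)+\tilde O(\gamma\sqrt N),$$
where we used $\|J\|\,\|Q-I\|\lesssim pr$. Moreover, $\mathbb E\pi_{QD}(\mathcal W^c)=P(Q\beta\notin\mathcal W)\to0$. Lemma 4 with $w=0$, together with (a.10), gives

$$\mathbb E\,\mathrm{TV}(\pi^\flat,\pi_{QD})\to0. \tag{a.11}$$

**Step 3: the kernel.** Given $S$, form $S^\flat$. Draw $(D',S')$ from the conditional law of $(D,S)$ given $S^\flat$, and output $D^*=Q(D',S')D'$.

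The marginal law of $D^*$ is rotation invariant, and $D^*$ lies in the same orbit as $D'$. So $D^*$ has the same marginal law as $D$. Given $(S^\flat,D',S')$, the true parameter has law $\pi^\flat$. The total variation distance between the laws of $(D^*,\beta)$ and $(D,\beta)$ is therefore at most the left side of (a.11).

We have shown that, for every invariant prior, some kernel has average error $o(1)$ in (2). Given a finitely supported prior, apply this to its rotation average, and then average the kernel over rotations. By convexity, the averaged kernel has average error $o(1)$ under the original prior. The bound is uniform in the prior, so (F1) gives $\delta(S)\to0$. ∎

### A.5. Proof of Necessity

It suffices to construct the decision problems in Theorem 4.2. Indeed, applying the full-data rule to the output of any kernel then shows that $\delta(S)\to1$. After conditioning on all external randomization, a rule based on $S$ takes at most $2^M$ values.

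For part (c), take the uniform prior on $2^{cp}$ unit vectors at mutual distance at least one, and ask for $\beta$. The estimator (4), with $n=N$, identifies it w.h.p. A rule with $2^M$ values succeeds with probability at most $2^{M-cp}$.

Put $k=2$ for part (a) and $k=1$ for part (b). Then $r\ll1$, $\sqrt p\ll pr^k$ and $N\le p^2$. Take the prior
$$\beta=(3/2,\ g/\sqrt N),\qquad g\sim\mathcal N(0,I_d).$$
Its mass outside $\Theta$ is $o(1)$ and may be ignored. Probabilities below refer to the joint law, under which $g$ is independent of the covariates.

Write $x_i^T\beta=a_i+z_i^Tg/\sqrt N$, where $z_i$ now denotes the last $d$ coordinates of $x_i$. Let $e^{-V}$ be the posterior density of $g$, so that $\nabla^2V\succeq I$. Write $\mathbb E_D$ for posterior expectation, and put $\bar g=\mathbb E_Dg$ and $h=g-\bar g$. Define
$$H=\frac1N\sum_i\psi''(a_i)z_iz_i^T,\qquad T=\frac1{N^{3/2}}\sum_i\psi'''(a_i)z_i^{\otimes3},$$
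$$\alpha=1+\mathbb E\psi''(a_1),\qquad\kappa=\frac d{2N}\mathbb E\psi^{(4)}(a_1),\qquad A_0=(1+\kappa)I+H,\qquad A=A_0+T[\bar g].$$
Brackets denote contraction of a tensor.

Let $h_0\sim\mathcal N(0,I/\alpha)$ and $\zeta\sim\mathcal N(0,I)$. Let $\mathcal F$ be the class of smooth functions on $\mathbb R^d$ with bounded third derivatives, $\|\nabla^2f\|\le1$ and $\mathbb E\nabla f(h_0)=0$. For $f\in\mathcal F$ we have $\|\nabla f(x)\|\le\|x\|+\sqrt p$. Put
$$\hat f=\mathbb E\nabla^3f(h_0)/(6\alpha^3).$$
Gaussian integration by parts and Bessel's inequality give $\|\hat f\|_F\le\sqrt p$.

**Lemma 5.** *W.h.p., simultaneously for all $f\in\mathcal F$,*

$$\mathbb E_Df(h)=\mathbb E_\zeta f(A^{-1/2}\zeta)-\langle\hat f,T\rangle+\tilde O(pr^3),\qquad\|\mathbb E_D\nabla f(h)\|\lesssim\sqrt p\,r. \tag{a.12}$$

*Also, w.h.p. $\mathbb E_D\|h\|^2=m_0+\tilde O(pr^3+\sqrt p)$ for a nonrandom number $m_0$.*

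*Proof.* Define $\varrho(g)$ by
$$\nabla V(g)=\nabla V(0)+A_0g+\tfrac12T[g,g]+\varrho(g).$$
Then $\varrho(g)+\kappa g$ is $N^{-1/2}\sum_iz_i$ times the remainder of the quadratic Taylor expansion of $\psi'$ at $a_i$. Given $g$, its mean is parallel to $g$ and equals
$$\kappa\|g\|^2g/d+\tilde O(\|g\|^4N^{-3/2}).$$
The trace of its covariance is $\tilde O(p\|g\|^6/N^3)$. Since $N\le p^2$, it follows that $\mathbb E\|\varrho(g)\|^2\lesssim pr^6$.

Given $g$, the matrix $T[g]$ has mean zero. Apply Lemma 1(i) after clipping $z_i^Tg$ at $\pm L\|g\|$. The exceptional events have superpolynomially small probability, so $\mathbb E\|T[g]\|^4\lesssim r^8$. The same bound holds for $T[h_0]$ and, by Jensen's inequality, for $T[\bar g]$ and $T[h]$.

By Markov's inequality, all these moment bounds hold conditionally on $D$ w.h.p., as does $\mathbb E_D\|h\|^4\lesssim p^2$. Lemma 1 also gives $\|A_0-\alpha I\|+\|A-\alpha I\|\lesssim r$.

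Since $\mathbb E_D\nabla V=0$, we have $\nabla V=Ah+\chi$, where
$$\chi=\tfrac12\{T[h,h]-\mathbb E_DT[h,h]\}+\varrho-\mathbb E_D\varrho.$$
By (F2), we can couple $h$ and $h_0$ given $D$ so that $\mathbb E_D\|h-h_0\|^2\lesssim pr^2$. This proves the second claim in (a.12).

Put $h_t=th+\sqrt{1-t^2}A^{-1/2}\zeta$, with $\zeta$ independent of $(h,h_0)$. Differentiating in $t$ and integrating by parts in $\zeta$ and in $g$ gives
$$\mathbb E_Df(h)-\mathbb E_\zeta f(A^{-1/2}\zeta)=-\int_0^1\mathbb E_D\{\nabla f(h_t)^TA^{-1}\chi\}\,dt.$$
Make the following four replacements in the integrand.

1. Delete $\varrho-\mathbb E_D\varrho$ from $\chi$.
2. Replace $A^{-1}$ by $I/\alpha$.
3. Replace $h_t$ by $th_0+\sqrt{(1-t^2)/\alpha}\,\zeta$.
4. Replace $T[h,h]$ by $T[h_0,h_0]$, using that their difference is $T[h+h_0](h-h_0)$.

By Hölder's inequality and the preceding moment bounds, each replacement costs $\tilde O(pr^3)$, uniformly in $f$. Two Gaussian integrations by parts show that the resulting integrand is
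$$t^2\langle\mathbb E\nabla^3f(h_0),T\rangle/(2\alpha^3).$$
This proves (a.12).

Taking $f(x)=\|x\|^2/2$ gives
$$\mathbb E_D\|h\|^2=\operatorname{tr}A^{-1}+\tilde O(pr^3)=\operatorname{tr}A_0^{-1}-\alpha^{-2}\operatorname{tr}T[\bar g]+\tilde O(pr^3).$$
Given $g$, the variable $\operatorname{tr}T[g]$ is a sum of independent centred terms, so $\mathbb E(\operatorname{tr}T[\bar g])^2\lesssim pr^4$. Replacing one observation changes $\operatorname{tr}A_0^{-1}$ by $\tilde O(p/N)$ in $L^2$. By the Efron–Stein inequality its variance is $\tilde O(p^2/N)$. Take $m_0=\mathbb E\operatorname{tr}A_0^{-1}$. ∎

Let $\mathcal F_1$ consist of the quadratic forms $x^TBx/2$ with $B$ symmetric, $\operatorname{tr}B=0$ and $\|B\|\le1$. Let $\mathcal F_2$ consist of the odd members of $\mathcal F$.

**Lemma 6.** *There is a constant $C_2$ such that the following hold with $\Delta=pr^k/L^{C_2}$. Some $f\in\mathcal F_k$ chosen from $D$ satisfies $\mathbb E_Df(h)\le-2\Delta$ w.h.p. Every $f\in\mathcal F_k$ chosen from $S$ satisfies $\mathbb E_Df(h)\ge-\Delta/2$ w.h.p.*

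*Proof for $k=1$.* By Lemma 5,
$$\mathbb E_Df(h)=-\operatorname{tr}(BH)/(2\alpha^2)+\tilde O(pr^2).$$
Let $H_0$ be the traceless part of $H$, so that $\|H_0\|\lesssim r$. Split the coordinates into two halves. Given the $a_i$ and the first half, the off-diagonal block of $H$ has independent Gaussian columns. Chebyshev's inequality then gives $\|H_0\|_F^2\ge cpr^2$ w.h.p. The choice $B=H_0/\|H_0\|$ proves the first claim.

For a fixed admissible $B$ and any fixed $C$, the Hanson–Wright inequality gives
$$P\{|\operatorname{tr}(BH)|>pr/L^C\}\le2\exp(-p^2/L^{C'}).$$
A union bound over $2^M$ matrices, with $M\ll p^2$, proves the second claim.

*Proof for $k=2$.* For odd $f$, Lemma 5 gives
$$\mathbb E_Df(h)=-\langle\hat f,T\rangle+\tilde O(pr^3).$$
Write $b_i=\psi'''(a_i)$. In
$$N^3\|T\|_F^2=\sum_{i,j}b_ib_j(z_i^Tz_j)^3,$$
the diagonal sum is at least $cNp^3$ w.h.p. The terms with $i<j$ are centred and uncorrelated, with total variance $\tilde O(N^2p^3)$. Thus $\|T\|_F^2\ge cpr^4$ w.h.p.

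For the first claim, put $v_i=z_i/\sqrt p$ and
$$f_0(x)=\sum_ib_i\exp\Big\{\frac{\min(\|v_i\|^2,2)}{2\alpha}\Big\}\{v_i^Tx-\sin(v_i^Tx)\}.$$
W.h.p. all $\|v_i\|^2\le2$, and then $\mathbb E\nabla^3f_0(h_0)=r^{-3}T$. Each summand of $\nabla^2f_0(x)$ is odd in $z_i$, so it has mean zero. Lemma 1(i) gives $\|\nabla^2f_0(x)\|\lesssim1/r$ uniformly on $\|x\|\le4\sqrt p$.

Multiply $f_0$ by a smooth cut-off, a fixed function of $\|x\|/\sqrt p$ that equals one up to $2$ and zero beyond $4$. Since $f_0(0)=0$ and $\nabla f_0(0)=0$, the Hessian bound now holds everywhere. The expected third derivative changes by an exponentially small amount. Multiply by $r/L^C$ and subtract a linear function to obtain $f\in\mathcal F_2$; on the exceptional event take $f=0$. Then
$$\langle\hat f,T\rangle\ge\|T\|_F^2/(r^2L^{C'})\ge cpr^2/L^{C'},$$
which proves the first claim.

For the second claim, let $\mathcal G$ be the event
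$$\max_i\|z_i\|^2\le2p,\qquad\sup_{\|v\|=1}\sum_i|z_i^Tv|^3\le Cp^{3/2}.$$
By Chevet's inequality and Gaussian concentration, the $\ell_2\to\ell_3$ norm of the design is $O(\sqrt p+N^{1/3})$ w.h.p. Since $N\le p^{3/2}$, we have $P(\mathcal G)\to1$.

Fix a tensor $B$ with $\|B\|_F\le1$ and a number $\epsilon>0$. Put
$$\mathcal A=\mathcal G\cap\{\langle B,T\rangle>\epsilon\sqrt p\,r^2\}.$$
We claim that

$$P(\mathcal A)\le\exp(-\epsilon^4Np/L^C). \tag{a.13}$$

Assume that $P(\mathcal A)>0$, and draw two independent designs conditioned on $\mathcal A$. Their tensors satisfy

$$\mathbb E\langle T,T'\rangle=\|\mathbb E(T\mid\mathcal A)\|_F^2\ge\epsilon^2pr^4. \tag{a.14}$$

Fix the second design, and let $\Pi$ be the projection onto the ball of radius $\sqrt{2p}$. On $\mathcal G$,
$$N^3\langle T,T'\rangle=\sum_ib_i\phi(z_i),\qquad\phi(z)=\sum_jb_j'(z_j'^T\Pi z)^3.$$
The function $\phi$ is odd. By Hölder's inequality and the definition of $\mathcal G$, it is $\tilde O(p^{5/2})$-Lipschitz. Under the unconditioned law of the first design, $\sum_ib_i\phi(z_i)$ is therefore centred and sub-Gaussian with variance proxy $\tilde O(Np^5)$. Its conditional mean given $\mathcal A$ is consequently at most
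$$L^C\{Np^5\log(1/P(\mathcal A))\}^{1/2}.$$
Comparing this with (a.14), and using $N^3pr^4=Np^3$, proves (a.13).

Apply (a.13) with $\epsilon=L^{-C_2}/4$ to the at most $2^M$ values of $\hat f/\sqrt p$. Since $M\ll Np$, a union bound proves the second claim. ∎

**The decision problem.** An action is a pair $(\mu,f)\in\mathbb R^d\times\mathcal F_k$. For $\lambda=L^{C_3}$, define its cost
$$\mathcal C=\lambda\|g-\mu\|^2+f(g-\mu).$$
The loss is one if $\mathcal C>\lambda m_0-\Delta$, and zero otherwise.

Put $s=\bar g-\mu$. By (F2), the posterior standard deviation of $\mathcal C$ is at most $C\lambda(\sqrt p+\|s\|)$. Since $\|\nabla^2f\|\le1$, Lemma 5 gives
$$\mathbb E_D\mathcal C\ge\lambda\mathbb E_D\|h\|^2+\mathbb E_Df(h)+(\lambda-\tfrac12)\|s\|^2-L^C\sqrt p\,r\,\|s\|.$$
Apply Chebyshev's inequality at $L$ standard deviations and minimize over $\|s\|$. For every rule, w.h.p.,

$$\mathcal C\ge\lambda m_0+\mathbb E_Df(h)-L^C\{pr^2/\lambda+\lambda pr^3+\lambda\sqrt p\}, \tag{a.15}$$

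where $C$ does not depend on $C_3$. For a rule with $\mu=\bar g$, the same estimates give, w.h.p.,

$$\mathcal C\le\lambda m_0+\mathbb E_Df(h)+L^C\lambda(pr^3+\sqrt p). \tag{a.16}$$

Choose $C_3>C+C_2$. Because $r\ll1$ and $\sqrt p\ll pr^k$, all the error terms in (a.15) and (a.16) are $o(\Delta)$. By Lemma 6 and (a.16), a rule based on $D$ has loss zero w.h.p. By Lemma 6 and (a.15), every rule based on $S$ has loss one w.h.p. This proves Theorem 4.2. ∎
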